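# Worst-case optimal false negative bounds for kernel-based data fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** De Bie *et al.* (2007) rank candidate disease genes by a function $f$ that separates $n$ training genes from the origin with the largest margin $M$ attainable by a convex combination of $m$ kernels. Their main theorem bounds the probability that a new disease gene has $f(x)\le M-\gamma$. For kernels normalized to radius $R$, this bound, like the later margin bounds for learning the kernel, is informative only when $n$ exceeds the order of $R^2/\gamma^2$.

**Results:** For *iid* training genes, fixed base kernels and $M>0$, we show that with confidence $1-\delta$ this probability is at most an absolute constant times
$$\frac1n\left[\frac{R^2}{M\gamma}+m\ln\Big(e+\frac{R^2}{\gamma^2}\Big)+\ln\frac2\delta\right],$$
where $R$ is the largest norm of a training gene in any view. The rate is $1/n$ with no factor $\ln n$, the leading term is linear in $1/\gamma$, and the number of kernels enters additively. The bound follows from a sharper one that is logarithmic in $m$ for large $m$. For the unregularized method, the sharper bound is optimal up to an absolute constant in the worst case over kernels, distributions and optimal solutions. This holds for every $m$, provided $M/R$, $\gamma/R$, $\delta$ and the target error lie below an absolute constant.

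## 1 INTRODUCTION

In gene prioritization, a few genes known to cause a disease are used to rank many candidates. Each gene can be described through several views, such as sequence, expression and annotation. De Bie *et al.* (2007) represent each view by a kernel, and learn a combination of the kernels together with a novelty detector in the style of Schölkopf *et al.* (2001).

All training genes then score at least $M$. If candidates scoring at most $M-\gamma$ are discarded, a small slack $\gamma$ keeps the list short but risks losing true disease genes. We determine the worst-case size of that risk.

### 1.1 Formal problem setting

The training genes $x_1,\dots,x_n$ are drawn *iid* from a distribution $\mathcal D$. The kernels $k_1,\dots,k_m$ and normalizing constants $\beta_j>0$ are fixed before sampling, and $\mathbf K_j$ is the $j$th kernel matrix on the training genes. Theorem 1 of De Bie *et al.* (2007) states that, for given $M$ and $\gamma$, with probability at least $1-\delta$,
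$$P_{\mathcal D}(f(x)\le M-\gamma)\le\frac4{n\gamma}\sqrt{\min\Big[n\max_j\frac{\lambda(\mathbf K_j)}{\beta_j},\ \sum_j\frac{\operatorname{trace}(\mathbf K_j)}{\beta_j}\Big]}+\sqrt{\frac2n\ln\frac2\delta},\tag{1}$$
where $\lambda$ denotes the largest eigenvalue. We call the left side the *false negative probability*. We write $R^2=\max_{i,j}k_j(x_i,x_i)/\beta_j$, and call the kernels *normalized* if $k_j(x,x)/\beta_j=R^2$ for all $j$ and $x$.

### 1.2 Guarantees for learning the kernel

For normalized kernels, the trace branch of (1) has order $\sqrt{mR^2/(\gamma^2n)}$. Srebro and Ben-David (2006) obtained $\sqrt{(m+R^2/\gamma^2)/n}$ up to logarithms, and Cortes *et al.* (2010) obtained $\sqrt{R^2\ln m/(\gamma^2n)}$. In the absence of training errors, the method of Srebro *et al.* (2010) removes the square root at the price of powers of $\ln n$. For the related class of voting classifiers, Larsen and Schalburg (2025) give a tight bound with a single logarithm in $n$. Kloft and Blanchard (2011) derive fast rates from spectral assumptions, which we do not make.

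These margin bounds hold uniformly over a function class, and all need $n$ to be at least of order $R^2/\gamma^2$. They do not use the fact that $f$ maximizes the margin.

The closest work that does use this fact is Hanneke and Kontorovich (2026). They prove the bound $O\big((R^2/M^2+\ln(1/\delta))/n\big)$ for the hard-margin support vector machine, which is the case $m=1$, $\gamma=M$ of our problem. We adopt their strategy of counting deletion sets by an entropy induction, driven by a covariance identity for the dual variables. Linear dependence on $1/\gamma$ is also known for the size of single-kernel coresets (Gärtner and Jaggi, 2009).

### 1.3 Results

Theorem 1 bounds the false negative probability simultaneously for all slacks and all optimal solutions, in terms of the observed $M>0$ and $R$. It covers both the unregularized and the regularized method. Theorem 2 gives a matching worst-case lower bound for the unregularized method, in the parameter range stated in the abstract.

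The main obstacle is that learning the kernel destroys strict convexity. The objective has flat directions, and these move with the solution. We show how to freeze and eliminate them at a purely additive cost.

## 2 KERNEL COMBINATIONS AND NOVELTY DETECTION

### 2.1 The optimization problem

Let $\mathcal M$ be a fixed nonempty closed convex subset of the probability simplex in $\mathbb R^m$. The whole simplex gives the unregularized method, and the constraints $\mu_j\ge\mu_{\min}$ give the regularized one. The margin is defined by
$$M^2=\max_{\mu\in\mathcal M}\ \min_{\alpha\ge0,\ \mathbf 1'\alpha=1}\ \sum_j\mu_j\frac{\alpha'\mathbf K_j\alpha}{\beta_j}.\tag{2}$$
Note that $M\le R$.

### 2.2 The function $f$

Let $\phi_j$ be a feature map of $k_j/\beta_j$. When $M>0$, each saddle point $(\mu,\alpha)$ of (2) gives a *solution*
$$f(x)=\frac1M\sum_{i,j}\alpha_i\mu_j\langle\phi_j(x_i),\phi_j(x)\rangle.$$
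A feasible pair is a saddle point exactly when
$$f(x_i)\ge M\text{ for all }i,\text{ with equality if }\alpha_i>0,\tag{3}$$
$$\mu\text{ maximizes }\sum_j\mu_j\Big\|\sum_i\alpha_i\phi_j(x_i)\Big\|^2\text{ over }\mathcal M.\tag{4}$$
There may be several solutions, and we assume nothing about which one is returned.

## 3 STATISTICAL GUARANTEES

Put $G=R^2/\gamma^2$. For $L\ge1$, define the complexity term $\Gamma(L)=A(L)+B(L)$, where
$$A(L)=G\min\Big\{\ln\Big(1+\frac\gamma M\Big),\ L\Big\},\qquad B(L)=\min\Big\{mL,\ \ m\ln(e+G),\ \ \ln\binom{m+\lceil GL\rceil}{m}\Big\}.$$
The term $A$ is the cost of learning the hyperplane, and $B$ is the cost of learning the kernel weights. Both theorems below are proved in the Supplement.

### 3.1 Controlling the false negatives

**THEOREM 1.** *There is an absolute constant $C\ge1$ with the following property. Given $n$ genes sampled* iid *from $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the following holds whenever $M>0$. For all solutions $f$, all $\gamma>0$ and all $\varepsilon\in(0,1]$,*
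$$n\ge\frac C\varepsilon\Big[\Gamma\Big(\ln\frac e\varepsilon\Big)+\ln\frac2\delta\Big]\quad\Longrightarrow\quad P_{\mathcal D}(f(x)\le M-\gamma)\le\varepsilon.\tag{5}$$
*In particular,*
$$P_{\mathcal D}(f(x)\le M-\gamma)\le\frac Cn\Big[\frac{R^2}{M\gamma}+m\ln\Big(e+\frac{R^2}{\gamma^2}\Big)+\ln\frac2\delta\Big].\tag{6}$$

To compare this with (1), consider a nonnegative threshold, so that $\gamma\le M$. Taking $\alpha$ uniform in (2) shows that $M^2\le\max_j\lambda(\mathbf K_j)/(n\beta_j)$. The eigenvalue branch of (1) is therefore at least 4 (Srebro and Ben-David (2006) make a similar observation for classification). For normalized kernels, the trace branch equals $4\sqrt{mG/n}$, and so (6) is at most a constant times the *square* of (1). For unnormalized kernels the bounds need not be comparable, since ours uses the largest diagonal entry rather than traces.

When there are many kernels, one can use $\Gamma(L)\le3\lceil GL\rceil\ln(m+1)$. For $\gamma\le R$, this replaces the factor $\varepsilon^{-2}$ in the sample size of Cortes *et al.* (2010) by $\varepsilon^{-1}\ln(e/\varepsilon)$.

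When $m$, $M/R$, $\varepsilon$ and $\delta$ are fixed, (6) needs only $O(R/\gamma)$ genes as $\gamma\to0$. Each uniform margin bound of Section 1.2 needs at least the order of $R^2/\gamma^2$.

Finally, take $\gamma=M$ and the kernels $yy'k_j(x,x')$ on labelled examples. Then (6) extends the bound of Hanneke and Kontorovich (2026), up to its constant, to hard-margin classification with a learned kernel and no intercept.

### 3.2 Optimality of the bound

The term $\Gamma$ is nondecreasing in $R$ and nonincreasing in $M$. Evaluated at $R=1$ and $M=M_0$, the sample size in (5) therefore suffices for all samples with $R\le1$ and $M\ge M_0$. It cannot be reduced by more than a constant factor.

**THEOREM 2.** *Let $\mathcal M$ be the whole simplex. There is an absolute constant $c>0$ with the following property. Let $m\ge1$ and $M_0,\gamma,\varepsilon,\delta\in(0,c]$, and evaluate $\Gamma$ at $R=1$, $M=M_0$. Then there are $m$ kernels with $k_j(x,x)\le\beta_j=1$, a distribution $\mathcal D$, and a sample size*
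$$n\ge\frac c\varepsilon\Big[\Gamma\Big(\ln\frac e\varepsilon\Big)+\ln\frac2\delta\Big]$$
*such that, with probability greater than $\delta$, we have $M\ge M_0$ and some solution satisfies $P_{\mathcal D}(f(x)\le M-\gamma)>\varepsilon$.*

In the examples for $A$ and $\ln(2/\delta)$ the solution is unique. The example for $B$ uses an unfavourable choice among several optimal weight vectors.

### 3.3 Choosing the threshold

Raising the threshold can only reduce the number of false positives. Since Theorem 1 is uniform in $\gamma$, we may choose $\gamma=2CR^2/(Mn\varepsilon)$ after seeing the data. By (6), the false negative probability is then at most $\varepsilon$ as soon as
$$n\varepsilon\ge2C\big[m\ln(e+n^2\varepsilon^2)+\ln(2/\delta)\big].$$
So if $R$ and $1/M$ stay bounded, the threshold may approach the margin at rate $1/n$. Inequality (1) allows only $1/\sqrt n$.

## 4 CONCLUSIONS AND OUTLOOK

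In the range of Theorem 2, we have determined up to an absolute constant how many training genes unregularized kernel fusion needs in the worst case. The answer is the sum of a cost for the hyperplane, a cost for the kernel weights and a confidence term.

Two questions remain. Our constant $C$ is large, and it would have to be reduced before the bound is numerically useful for small gene sets. We also do not know how far $B$ can be lowered by a fixed tie-breaking rule or by taking $0<\mu_{\min}<1/m$.

## SUPPLEMENT: PROOFS

The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only. In Sections S1 and S2 we fix integers $n,q\ge1$ and put
$$N=n+q,\qquad L=\ln(eN/q).$$
The number of subsets of $[N]=\{1,\dots,N\}$ with at most $d$ elements is at most
$$(N/q)^d(1+q/N)^N\le e^{dL+q}.\tag{7}$$

### S1 Three lemmas in Hilbert space

Throughout this section, $I\subseteq[N]$, the vectors $z_i$ ($i\in I$) lie in the unit ball of a Hilbert space, and $E$ is a subspace of finite dimension $d\ge0$.

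The first lemma adapts the usual randomization argument for margin shattering (Bartlett and Shawe-Taylor, 1999).

**LEMMA 1.** *Let $\eta>0$ and $\vartheta_i\in\mathbb R$. Let $\mathcal T$ be a family of subsets of $I$. Suppose that each $T\in\mathcal T$ has a vector $w_T$ with $\operatorname{dist}(w_T,E)\le\rho$, such that $\langle w_T,z_i\rangle\le\vartheta_i-\eta$ on $T$ and $\langle w_T,z_i\rangle\ge\vartheta_i$ on $I\setminus T$. Then*
$$\ln|\mathcal T|\le q+\big(2d+\lfloor7\rho^2/\eta^2\rfloor\big)L.$$

*Proof.* Suppose $\mathcal T$ shatters a set $J$ of size $h$. Let $Q$ be the orthogonal projection of $\mathbb R^J$ onto $\{\xi:\sum_i\xi_iz_i\perp E\}$, so that $\operatorname{trace}Q\ge h-d$. Let $\xi$ be a centred Gaussian vector with covariance $Q$. Choosing $T$ with $T\cap J=\{i:\xi_i<0\}$ gives
$$\frac\eta2\|\xi\|_1\le\sum_i\xi_i\Big(\langle w_T,z_i\rangle-\vartheta_i+\frac\eta2\Big)\le\rho\Big\|\sum_i\xi_iz_i\Big\|-\sum_i\xi_i\Big(\vartheta_i-\frac\eta2\Big).$$
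We have $\mathbb E|\xi_i|=\sqrt{2Q_{ii}/\pi}\ge\sqrt{2/\pi}\,Q_{ii}$ and $\mathbb E\|\sum_i\xi_iz_i\|^2\le h$. Taking expectations,
$$h-d\le\sqrt{2\pi h}\,\rho/\eta\le h/2+\pi\rho^2/\eta^2.$$
So $h\le2d+\lfloor7\rho^2/\eta^2\rfloor$. The Sauer–Shelah lemma and (7) finish the proof. ∎

The second lemma uses a maximum-volume choice to eliminate $E$ while keeping all norms bounded.

**LEMMA 2.** *Every $P\subseteq I$ contains a set $J$ with $|J|\le2d$ and the following property. For each $i\in P$ there is $\tilde z_i\perp E$ with $\|\tilde z_i\|^2\le8$ and $z_i-\tilde z_i\in\operatorname{span}\{z_l:l\in J\}$.*

*Proof.* For $i\in J$ we can take $\tilde z_i=0$, so assume $|P|>2d$. Let $\Pi$ be the orthogonal projection onto $E$. For $t>0$, define a positive definite matrix indexed by $P$:
$$S_{il}=\mathbf 1[i=l]+\langle z_i,z_l\rangle+t\langle\Pi z_i,\Pi z_l\rangle.$$
Choose $J$ of size $2d$ with the largest principal minor. The same $J$ is chosen along some sequence $t\to\infty$.

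Fix $i\in P\setminus J$, and let $S_*$ be the principal submatrix on $J\cup\{i\}$. By Cramer's rule, $(S_*^{-1})_{ii}$ is the largest diagonal entry of $S_*^{-1}$. The space $\{\xi\in\mathbb R^{J\cup\{i\}}:\sum_l\xi_l\Pi z_l=0\}$ contains orthonormal vectors $\xi^1,\dots,\xi^{d+1}$, and these satisfy $\sum_a\langle\xi^a,S_*\xi^a\rangle\le2(2d+1)$. Hence
$$\operatorname{trace}S_*^{-1}\ge\sum_a\frac1{\langle\xi^a,S_*\xi^a\rangle}\ge\frac{(d+1)^2}{2(2d+1)}\ge\frac{2d+1}8.$$
Thus $\min\{\langle\xi,S_*\xi\rangle:\xi_i=1\}=1/(S_*^{-1})_{ii}\le8$. That is, some $\xi$ with $\xi_i=1$ satisfies
$$\|\xi\|^2+\Big\|\sum_l\xi_lz_l\Big\|^2+t\Big\|\Pi\sum_l\xi_lz_l\Big\|^2\le8.$$
Take a limit point $\xi$ as $t\to\infty$ and set $\tilde z_i=\sum_l\xi_lz_l$. ∎

The third lemma extends the deletion count of Hanneke and Kontorovich (2026), which corresponds to $d=0$, $\Delta=0$, $\eta=1$. The covariance identity and the splitting scheme are theirs. We use a different potential, which gives the linear dependence on $1/\eta$.

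**LEMMA 3.** *Let $\kappa,\eta>0$ and $\Delta\ge0$. Let $\mathcal T$ be a family of subsets of $I$ of size at most $q$. Suppose each $T\in\mathcal T$ has a vector $w_T$ with $\|w_T\|^2\le\kappa$, and coefficients $a_i^T\ge0$ with $\sum_ia_i^T\le\kappa$. Write $y_i^T=\langle w_T,z_i\rangle$, and assume:*

*(i) $y_i^T\le1-\eta$ on $T$, $y_i^T\ge1$ on $I\setminus T$, and $y_i^T=1$ if $a_i^T>0$;*

*(ii) $\operatorname{dist}(w_T-w_{T'},E)^2\le\sum_i(a_i^T-a_i^{T'})(y_i^T-y_i^{T'})+\Delta$ for all $T,T'\in\mathcal T$.*

*Then*
$$\ln|\mathcal T|\le5q+56\frac\kappa{\eta^2}\ln(1+\eta)+\big(4d+\lfloor14\Delta/\eta^2\rfloor\big)L.$$

*Proof.* Apply Lemma 2 to the support of each $a^T$, and group the sets $T$ by the resulting $J$. By (7) there are at most $e^{2dL+q}$ groups.

Fix one group, and let $u_T$ be the projection of $w_T$ onto $E^\perp$. Every member has $y_l^T=1$ for $l\in J$. Therefore, if $a_i$ is positive for some member, there is $\tilde z_i$ with $\|\tilde z_i\|^2\le8$ such that
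$$y_i^T-y_i^{T'}=\langle u_T-u_{T'},\tilde z_i\rangle\quad\text{for all members }T,T'.\tag{8}$$

For a nonempty subfamily $\mathcal F$ of the group, let bars denote averages over a uniformly random $T\in\mathcal F$. Put
$$V=\mathbb E\|u_T-\bar u\|^2,\qquad r=q-\Big|\bigcap_{T\in\mathcal F}T\Big|,\qquad\Psi(V)=\frac8{\eta^2}\int_0^V\ln\Big(1+\frac{\kappa^2\eta^2}{v^2}\Big)dv.$$
The function $\Psi$ is increasing and concave. With $K=1+q+(2d+\lfloor14\Delta/\eta^2\rfloor)L$, we prove by induction on $|\mathcal F|$ that
$$\ln|\mathcal F|\le K+2r+\Psi(V).\tag{9}$$

Suppose first that $V\le\Delta$, which includes the case $|\mathcal F|=1$. At least half the members satisfy $\operatorname{dist}(w_T-\bar u,E)^2\le2\Delta$. Lemma 1, applied to the vectors $w_T-\bar u$ with $\vartheta_i=1-\langle\bar u,z_i\rangle$, gives $\ln|\mathcal F|\le K$.

Now suppose that $V>\Delta$. Average (ii) over independent $T,T'$ and use $a_i^Ty_i^T=a_i^T$. This gives
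$$V\le\sum_i\bar a_i(1-\bar y_i)+\Delta/2.$$
So some $i$ has $\bar a_i>0$ and $1-\bar y_i\ge V/(2\kappa)$. By (i), the probability $p$ that $i\in T$ lies strictly between 0 and 1.

Split $\mathcal F$ into $\mathcal F_1$, the sets containing $i$, and $\mathcal F_0$, the rest. Let $b$ be the mean of $y_i$ on $\mathcal F_0$ minus its mean on $\mathcal F_1$. By (i), $b\ge\eta$ and $\bar y_i\ge1-pb$, so $pb\ge V/(2\kappa)$. By the law of total variance and (8), the variances $V_0,V_1$ of the two parts satisfy
$$pV_1+(1-p)V_0\le V-p(1-p)b^2/8.$$
Concavity of $\Psi$ and Bernoulli's inequality now give
$$\begin{aligned}\Psi(V)-p\Psi(V_1)-(1-p)\Psi(V_0)&\ge p(1-p)\frac{b^2}{\eta^2}\ln\Big(1+\frac{\kappa^2\eta^2}{V^2}\Big)\\&\ge p(1-p)\ln\Big(1+\frac{\kappa^2b^2}{V^2}\Big)\ge p(1-p)\ln\Big(1+\frac1{4p^2}\Big).\end{aligned}$$
The binary entropy $h(p)$ is at most the last expression plus $2p$. For $p\ge1/2$ this is clear. For $p<1/2$ it follows from $h(p)\le p\ln(e/p)\le2p+p\ln\frac1{2p}$.

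The two parts have $r_1\le r-1$ and $r_0\le r$. Inserting the induction hypothesis into
$$\ln|\mathcal F|=h(p)+p\ln|\mathcal F_1|+(1-p)\ln|\mathcal F_0|$$
proves (9).

Finally, $V\le\kappa$ and
$$\Psi(\kappa)=\frac{8\kappa}{\eta^2}\Big[\ln(1+\eta^2)+2\eta\arctan\frac1\eta\Big]\le56\frac\kappa{\eta^2}\ln(1+\eta).$$
Here we used $\ln(1+\eta^2)\le2\ln(1+\eta)$ and $2\eta\arctan(1/\eta)\le\pi\min(\eta,1)\le5\ln(1+\eta)$. Summing over the groups completes the proof. ∎

### S2 Counting sets of false negatives

Fix genes $x_1,\dots,x_N$. Call a set $T\subseteq[N]$ of size $q$ *bad* if training on its complement gives a margin $M_T>0$ and admits a solution $f_T$ and a slack $\gamma_T>0$ with
$$\Gamma(L)\le q\qquad\text{and}\qquad f_T(x_i)\le M_T-\gamma_T\ \text{ for all }i\in T.$$
Here $\Gamma$ is evaluated at $M_T$, $\gamma_T$ and the radius $R_T$ of the complement.

**PROPOSITION 1.** *There are at most $e^{C_0q}$ bad sets, where $C_0$ is an absolute constant.*

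*Proof.* Choose one saddle point and one slack for each bad set. To *fix* a quantity means to partition the family by its value and continue with one part, which we call $\mathcal T$. We do this a bounded number of times, always with $e^{O(q)}$ parts. It then suffices to show that $\ln|\mathcal T|=O(q)$.

**Normalization.** The radius $R_T$ is one of the $q+1$ largest of the numbers $\max_j\|\phi_j(x_i)\|$. Fix it and rescale it to 1, which leaves $\Gamma$ unchanged.

Let $I=\{i:\max_j\|\phi_j(x_i)\|\le1\}$. Indices outside $I$ belong to every $T$, so we may replace $T$ by $T\cap I$. The training set is then $I\setminus T$. Discard the empty set if it occurs.

Since $|f_T|\le1$ on $I$ and $M_T\le1$, we have $\gamma_T\le2$. With $G_T=\gamma_T^{-2}$, it follows that
$$q\ge A(L)\ge G_T\min\{\ln(1+\gamma_T),1\}\ge\frac1{2\gamma_T}.\tag{10}$$
We can therefore fix a power of two $\gamma$ with $\gamma\le\gamma_T<2\gamma$. We also fix whether $G_TL\le2q$.

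Let $G$ be the value of $G_T$ for one member, and put $s=\lceil GL\rceil$. Then $\gamma^{-2}\le4G$. Since $B(L)\le q$, at least one of the following holds:
$$\text{(a) }m\ln(e+G)\le q,\qquad\text{(b) }\ln\binom{m+s}m\le q,\qquad\text{(c) }mL\le q.$$
We will use the inequality
$$\binom{m+s_1+s_2}m\le\binom{m+s_1}m\binom{m+s_2}m,\tag{11}$$
which follows from $\binom{m+s}m=\prod_{i\le m}(1+s/i)$.

**Case 1: $G_TL\le2q$.** Here $s\le3q$, and both (a) and (c) imply $m\le q$. So $\ln\binom{m+s}m\le4q$ in all three situations. We use Maurey's sampling argument, as in Schapire *et al.* (1998).

Fix $\vartheta$ with $\vartheta\le M_T<\vartheta+\gamma/2$. By (10), $O(q)$ values suffice. Then $f_T\ge\vartheta$ on $I\setminus T$ and $f_T\le\vartheta-\gamma/2$ on $T$.

By Cauchy–Schwarz, $\sum_j\mu_j\|\sum_i\alpha_i\phi_j(x_i)\|\le M_T$. We can thus write $f_T=\sum_j\lambda_j\langle v_j,\phi_j\rangle$, with $\lambda$ a probability vector and $\|v_j\|\le1$. Let $\nu$ be the empirical distribution of $1024s\ge256L/\gamma^2$ independent draws from $\lambda$.

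By Hoeffding's inequality, for each $i\in I$ the value $\sum_j\nu_j\langle v_j,\phi_j(x_i)\rangle$ differs from $f_T(x_i)$ by more than $\gamma/8$ with probability at most $2e^{-2L}$. So for some outcome $\nu$, the set $X$ of such indices has size at most $2Ne^{-2L}\le q/L$.

By (11) and (7), we may fix $\nu$, $X$ and $T\cap X$. On $I\setminus X$, apply Lemma 1 with
$$z_i=(\sqrt{\nu_j}\,\phi_j(x_i))_j,\qquad w_T=(\sqrt{\nu_j}\,v_j)_j,\qquad E=\{0\},\qquad\rho=1,\qquad\eta=\gamma/4.$$
It gives $\ln|\mathcal T|\le q+112L/\gamma^2=O(q)$.

**Case 2: $G_TL>2q$.** Now $A(L)\le q$ implies
$$G_T\ln(1+\gamma_T/M_T)\le q.\tag{12}$$
As $G_T\ge1/4$, this gives $M_T\ge\gamma e^{-4q}$. We can therefore fix a power of two $M$ with $M\le M_T<2M$. Put $\eta=\gamma/(2M)\le\gamma_T/M_T$.

For a set $T$ with saddle point $(\mu,\alpha)$, extend $\alpha$ by zero on $T$ and define
$$a_i=\frac{\alpha_i}{M_T^2},\qquad g_j=\sum_ia_i\phi_j(x_i),\qquad y_i=\sum_j\mu_j\langle g_j,\phi_j(x_i)\rangle=\frac{f_T(x_i)}{M_T}.$$
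Then $\sum_ia_i=\sum_j\mu_j\|g_j\|^2=M_T^{-2}\le M^{-2}$. Condition (i) of Lemma 3 holds by (3) and because $T$ is bad.

Let primes refer to a second set $T'$, and put $D=\sum_i(a_i-a_i')(y_i-y_i')$. Expanding,
$$D=\sum_j\langle g_j-g_j',\mu_jg_j-\mu_j'g_j'\rangle=\sum_j\frac{\mu_j+\mu_j'}2\|g_j-g_j'\|^2+\sum_j\frac{\mu_j-\mu_j'}2\big(\|g_j\|^2-\|g_j'\|^2\big).$$
The last sum is nonnegative, by (4) for both saddle points. Hence
$$D\ge\sum_j\frac{\mu_j+\mu_j'}2\|g_j-g_j'\|^2.\tag{13}$$

*A common feature space.* We discretize the kernel family, an idea used by Srebro and Ben-David (2006). Let $\sigma\ge m$ be an integer with $\ln\binom{m+\sigma}m=O(q)$, to be chosen below. Fix the vector $(\lfloor\sigma\mu_j\rfloor)_j$, which takes at most $\binom{m+\sigma}m$ values, and put $\nu_j=\lfloor\sigma\mu_j\rfloor/\sigma+1/m$. Then
$$\nu_j\ge\max(\mu_j,1/m),\qquad\sum_j\nu_j\le2,\qquad|\mu_j-\mu_j'|\le1/\sigma.$$
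In the direct sum of the feature spaces, set
$$z_i=\big(\sqrt{\nu_j/2}\,\phi_j(x_i)\big)_j,\qquad w_T=\big(\sqrt{2/\nu_j}\,\mu_jg_j\big)_j.$$
Then $\|z_i\|\le1$, $\|w_T\|^2\le2/M^2$ and $\langle w_T,z_i\rangle=y_i$.

For a reference vector $g^0=(g_j^0)_j$, define
$$E(g^0)=\{(t_jg_j^0)_j:t\in\mathbb R^m\},\qquad W=\max_{T\in\mathcal T}\sum_j\mu_j\|g_j-g_j^0\|^2.$$
We have
$$\operatorname{dist}(w_T-w_{T'},E(g^0))^2\le\sum_j\frac2{\nu_j}\big\|\mu_j(g_j-g_j^0)-\mu_j'(g_j'-g_j^0)\big\|^2.$$
If $\mu_j\le\mu_j'$, write the $j$th vector as $\mu_j(g_j-g_j')-(\mu_j'-\mu_j)(g_j'-g_j^0)$. The $j$th term is then at most
$$4\mu_j\|g_j-g_j'\|^2+\frac{4m}\sigma\mu_j'\|g_j'-g_j^0\|^2.$$
The case $\mu_j>\mu_j'$ is symmetric. By (13), the whole sum is at most $4D+8mW/\sigma$.

So Lemma 3 applies with coefficients $4a_i$, $\kappa=4/M^2$ and $\Delta=8mW/\sigma$. Since $\kappa/\eta^2=16/\gamma^2\le64G_T$, inequality (12) yields
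$$\ln|\mathcal T|\le O(q)+\Big(4\dim E(g^0)+\Big\lfloor\frac{448\,mWM^2}{\sigma\gamma^2}\Big\rfloor\Big)L.\tag{14}$$
It remains to choose $\sigma$ and $g^0$. Recall that $\ln\binom{m+\sigma}m\le m\ln(e+e\sigma/m)$.

*Under (a).* Take $\sigma=m\lceil449/\gamma^2\rceil$, which (a) permits, and $g^0=0$. Then $W\le M^{-2}$, and the coefficient of $L$ in (14) vanishes.

*Under (b).* We have $s>2q$ and $2^{\min(m,s)}\le\binom{m+s}m\le e^q$, so $m\le2q<s$. Take $\sigma=s$ and $g^0=0$. The last term of (14) is at most $448mL/(s\gamma^2)\le1792m=O(q)$.

*Under (c).* Take $\sigma=m\lceil e^{4L}\rceil$, which (c) permits. Before choosing $g^0$, we fix one more quantity in order to make $W$ small.

For each $T$, apply Lemma 2 to the support of $a$ and to the subspace $E(g)$ belonging to that same $T$. Put $r=\lceil q/L\rceil$. Sampling $r$ indices with probabilities proportional to $a_i$ shows that some linear combination $v$ of at most $r$ of the vectors $\tilde z_i$ leaves a residual
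$$\zeta_T=\sum_ia_i\tilde z_i-v\qquad\text{with}\qquad\|\zeta_T\|^2\le\frac8{M^4r}.$$
Let $J_T$ consist of the sampled indices together with the set from Lemma 2. Then $J_T$ lies in the support of $a$, and
$$\zeta_T\perp E(g),\qquad\sum_ia_iz_i-\zeta_T\in\operatorname{span}\{z_l:l\in J_T\}.$$
Since $|J_T|L\le(2m+r)L\le4q$, we may fix $J_T=J$ by (7).

All remaining sets have $y_l=1$ on $J$, so $w_T-w_{T'}\perp z_l$ for $l\in J$. Hence
$$D=\langle\zeta_T,w_T-w_{T'}\rangle+\langle\zeta_{T'},w_{T'}-w_T\rangle.$$
Now $w_T\in E(g)$, and by (13),
$$\operatorname{dist}(w_{T'},E(g))^2\le2\sum_j\mu_j'\|g_j'-g_j\|^2\le4D.$$
The same holds with $T$ and $T'$ exchanged. Thus $D\le4\sqrt{8D/(M^4r)}$, that is, $D\le128/(M^4r)$.

Let $g^0$ be the vector $g$ of one member. By (13), $W\le256L/(M^4q)$. The last term of (14) is therefore at most
$$4mL+O\Big(\frac{L^2e^{-4L}}{qM^2\gamma^2}\Big).$$
Put $t=\gamma_T/M_T$. By (12), $\ln(1+t)\le q/G_T\le L$, so $t\le(1+t)\ln(1+t)\le e^Lq/G_T$. Consequently $1/(M\gamma)\le4G_Tt\le4e^Lq$, and the displayed expression is $O(q)$. ∎

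### S3 Proof of Theorem 1

We pass from counting to probability by the moment argument of Hanneke and Kontorovich (2026).

For $q\ge1$, put $L_q=\ln(e(n+q)/q)$. Let $Z_q$ be the supremum of $P_{\mathcal D}(f(x)\le M-\gamma)$ over all solutions and slacks with $\Gamma(L_q)\le q$. Set $Z_q=0$ if there are none or if $M=0$. For measurable kernels, this is a supremum over a jointly measurable set of finite-dimensional parameters $(\mu,\alpha,\gamma)$, so it is measurable for the completed sampling measure.

Draw $q$ further genes from $\mathcal D$. Given the training genes, the new indices form a bad set with probability at least $Z_q^q$. By exchangeability and Proposition 1,
$$\mathbb EZ_q^q\le e^{C_0q}\Big/\binom{n+q}q\le\Big(\frac{e^{C_0}q}n\Big)^q.$$
With $C_1=e^{C_0+1}$, Markov's inequality gives $P(Z_q>C_1q/n)\le e^{-q}$. These probabilities sum to less than $\delta$ over the integers $q\ge\ln(2/\delta)$. Assume that none of these events occurs.

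Let $C_2=\lceil1+\ln(3C_1)\rceil$ and $C=2C_1C_2$. Suppose the condition in (5) holds, and put $q=\lfloor n\varepsilon/C_1\rfloor\ge1$. Then
$$q\ge\frac{n\varepsilon}{2C_1}\ge C_2\Big[\Gamma\Big(\ln\frac e\varepsilon\Big)+\ln\frac2\delta\Big],\qquad L_q\le\ln\frac{3eC_1}\varepsilon\le C_2\ln\frac e\varepsilon.$$
The function $\Gamma$ is nondecreasing, and $\Gamma(C_2L)\le C_2\Gamma(L)$ by (11). So $\Gamma(L_q)\le q$, and the false negative probability is at most $Z_q\le C_1q/n\le\varepsilon$. This proves (5).

For (6), let $\varepsilon$ be its right side, which we may assume is at most 1. Then apply (5) with $A\le R^2/(M\gamma)$ and $B\le m\ln(e+G)$. ∎

### S4 Proof of Theorem 2

In this section $L=\ln(e/\varepsilon)$, $G=\gamma^{-2}$, and $c$ is sufficiently small. It suffices to give separate examples with $n\varepsilon\gtrsim\ln(2/\delta)$, $n\varepsilon\gtrsim A$ and $n\varepsilon\gtrsim B$, and to use the one for the largest term. An example with fewer than $m$ kernels is completed by repeating a kernel.

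The examples exploit points missing from the sample, as in Auer and Ortner (2007) and Grønlund *et al.* (2019). The events that two distinct points are unseen are negatively correlated. So the variance of a number of unseen points is at most the sum of the individual variances.

#### S4.1 One kernel

On $\{0,1,\dots,r\}$, consider the positive semidefinite kernel
$$k(a,a')=M_0^2+\frac12\Big(\mathbf 1[a=a']-\frac1{r+1}\Big).$$
Suppose $h\ge1$ distinct points are seen and $j=r+1-h\ge1$ are unseen. Equal weights on the distinct seen points satisfy (3), and give
$$M^2=M_0^2+\frac j{2h(r+1)}\ge M_0^2.$$
Every unseen point has $f=M-1/(2hM)$, and $(2hM)^2\le4r^2M_0^2+2j$. Hence every unseen point has $f\le M-\gamma$, provided
$$r\le\frac1{3M_0\gamma}\qquad\text{and}\qquad j\le\frac1{4\gamma^2}.\tag{15}$$

*The confidence term.* Take $r=1$, give point 1 mass $2\varepsilon$, and let $n=\lfloor\ln(1/\delta)/(5\varepsilon)\rfloor$. Point 1 is unseen with probability at least $e^{-4\varepsilon n}>\delta$, and then (15) holds.

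*The term $A$.* Put
$$t=\Big\lfloor\frac1{16\gamma\max(\gamma,M_0)}\Big\rfloor\ge8,\qquad\rho=\Big\lfloor\min\Big\{2+\frac\gamma{M_0},\frac1{4\varepsilon}\Big\}\Big\rfloor\ge2,\qquad r=t\rho.$$
Give each of the points $1,\dots,r$ mass $p=4\varepsilon/t$, and give point 0 the remaining mass. Let $n$ be the largest integer with $r(1-p)^n\ge t$. Then $n\varepsilon\gtrsim t\ln\rho$.

The number of unseen points among $1,\dots,r$ has mean in $[t,2t]$ and variance at most its mean. By Chebyshev's inequality, it lies in $[t/2,3t]$ with probability at least $1/2$. In that event (15) holds and the unseen mass is at least $2\varepsilon$.

If $\gamma\le M_0$, then $t\gtrsim1/(M_0\gamma)\ge A$. Otherwise $t\gtrsim G$ and $\ln\rho\gtrsim\min\{\ln(1+\gamma/M_0),L\}$. In both cases $n\varepsilon\gtrsim A$.

#### S4.2 Many kernels

As in (10), $A\ge1/(2\gamma)$. For $m<64$ this gives $B\le64\ln(e+G)\lesssim A$. So assume $m\ge64$.

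*Bounded coordinates.* We use the following theorem of Kashin (1977); see also Pisier (1989, Chapter 6). There is an absolute $c_0\in(0,1]$ such that, for every $d$, a uniformly random $2d$-dimensional subspace $F\subset\mathbb R^{3d}$ satisfies
$$\|y\|_1\ge\sqrt{3dc_0}\,\|y\|_2\quad\text{for all }y\in F$$
with probability greater than $1/2$. For such an $F$ and $y\in F$ with $\|y\|_2\le1$, the Hahn–Banach theorem gives a vector in $[-1,1]^{3d}$ whose projection onto $F$ is $\sqrt{3dc_0}\,y$.

Choose an orthogonal splitting $\mathbb R^{3d}=E_0\oplus E_1\oplus E_2$ into $d$-dimensional parts, such that both $E_0\oplus E_1$ and $E_0\oplus E_2$ have this property. This device is familiar from work on Grothendieck's theorem (see Pisier, 2012). For $w,z$ in the unit ball of $E_0\cong\mathbb R^d$, we obtain vectors $U(w)\in\sqrt{3dc_0}\,w+E_2$ and $V(z)\in\sqrt{3dc_0}\,z+E_1$, both in $[-1,1]^{3d}$. They satisfy
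$$\frac1{3d}\langle U(w),V(z)\rangle=c_0\langle w,z\rangle.\tag{16}$$

*The construction.* Put $G_1=(c_0/(8\gamma))^2\ge16$ and $\Lambda=\log_2\frac1{4\varepsilon}\ge1$. Let $u,t,\ell,v$ be positive integers with
$$6t\ell\,2^u\le m,\qquad t\,16^v\le G_1,\qquad\ell v\le\Lambda.\tag{17}$$
We construct an example with $n\varepsilon\gtrsim ut\ell v$.

Let $\theta=2^{-v}$, $\rho=2^{\ell v}$ and $d=2t\ell$. By a volume comparison, the unit ball of $\mathbb R^\ell$ contains $\rho$ points at mutual distance at least $\theta$. Lift them to the unit sphere of $\mathbb R^{\ell+1}\subseteq\mathbb R^{2\ell}$, and place a copy in each of $t$ orthogonal blocks of $\mathbb R^d$. This gives unit vectors $z_{b,a}$, for $b\in[t]$ and $a\in[\rho]$, with $\langle z_{b,a},z_{b,a'}\rangle\le1-\theta^2/2$ when $a\ne a'$.

The domain consists of a point $o$ and the triples $(h,b,a)\in[u]\times[t]\times[\rho]$. Each triple has mass $2\varepsilon/(ut)$. By (17), this leaves mass at least $1/2$ for $o$.

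For $i\in[3d]$ and $\tau\in\{-1,1\}^u$, take the rank-one kernel with scalar feature
$$\phi_{i,\tau}(o)=M_0,\qquad\phi_{i,\tau}(h,b,a)=M_0+\frac14\Big[\frac{c_0(1-\theta^2/2)}{\sqrt t}-\tau_hV_i(z_{b,a})\Big].$$
There are $3d\,2^u\le m$ kernels, and all features lie in $[-1,1]$.

Let $n=\lfloor ut\ln\rho/(40\varepsilon)\rfloor$. Each triple is unseen with probability at least $\rho^{-1/10}$. By Chebyshev's inequality, a given pair $(h,b)$ has no unseen triple with probability at most $(\rho^{1/10}-1)/\rho\le1/10$. By Markov's inequality, more than half the pairs have an unseen triple with probability at least $4/5$. With probability at least $3/10>\delta$, this happens and $o$ is seen.

In that event, select one unseen triple for each pair that has one. The selected triples have total mass greater than $\varepsilon$. Define
$$w_h=\frac1{\sqrt t}\sum_{(b,a):\ (h,b,a)\text{ selected}}z_{b,a},\qquad\mu_{i,\tau}=\frac1{3d}\prod_{h=1}^u\frac{1+\tau_hU_i(w_h)}2.$$
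Then $\|w_h\|\le1$ and $\mu$ is a probability vector. By (16), the function $f=\sum_{i,\tau}\mu_{i,\tau}\phi_{i,\tau}$ satisfies $f(o)=M_0$ and
$$f(h,b,a)=M_0+\frac{c_0}{4\sqrt t}\Big[1-\frac{\theta^2}2-\sqrt t\,\langle w_h,z_{b,a}\rangle\Big].$$
So $f\ge M_0$ on unselected triples. On selected triples, $f=M_0-c_0\theta^2/(8\sqrt t)\le M_0-\gamma$ by (17).

Let $\alpha$ be the unit mass on one occurrence of $o$. Then $\alpha'\mathbf K_j\alpha=M_0^2$ for every kernel, so (4) holds. The pair $(\mu,\alpha)$ produces the function $f$ above, which satisfies (3). Thus $M=M_0$, and $f$ is a solution whose false negative probability exceeds $\varepsilon$.

*Choice of parameters.* Put $\lambda=\min(\Lambda,m/64)\ge1$ and $S=G_1\lambda$. The function
$$H(x)=m\ln(1+x/m)+x\ln(1+m/x)$$
is increasing and concave with $H(0+)=0$, and $\ln\binom{m+s}m\le H(s)$. If $\lambda=\Lambda$, then $\lceil GL\rceil\lesssim S$. If $\lambda=m/64$, then $m\ln(e+G)\lesssim m\ln(1+S/m)$. In both cases $B\lesssim H(S)$.

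If $m\ge S$, take
$$v=1,\qquad\ell=\lfloor\lambda\rfloor,\qquad t=\lfloor G_1/16\rfloor,\qquad u=\lfloor\log_2(2m/S)\rfloor.$$
Then (17) holds, and $ut\ell v\gtrsim S\ln(e+em/S)\ge H(S)\gtrsim B$.

If $m<S$, take
$$u=1,\qquad v=\min\Big\{\lfloor\Lambda\rfloor,\ 1+\Big\lfloor\log_{32}\frac Sm\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\min\Big\{\frac\Lambda v,\frac m{64}\Big\}\Big\rfloor,\qquad t=\Big\lfloor\frac m{64\ell}\Big\rfloor.$$
The first and third conditions of (17) are immediate. For the second, $\ell\ge\lambda/(2v)$ and $2v\le2^v$ give
$$t\,16^v\le\frac{m\,32^v}{64\lambda}\le\frac S{2\lambda}\le G_1.$$
Since $t\ell\ge m/128$, we conclude that
$$ut\ell v\gtrsim m\min\{L,\ \ln(e+eS/m)\}\ge\min\{mL,H(S)\}\gtrsim B.\qquad∎$$
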